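\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\begin{center}
{\LARGE A Parallel Algorithm for Model Predictive Control\\
with Convex Polynomial Costs,\\
Polylogarithmic in the Horizon and\\[1mm]
Polynomial in the State Dimension}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\textbf{Abstract}
One Newton step in Model Predictive Control can be computed in parallel time logarithmic in the horizon $N$. Without conditioning assumptions, however, the available bounds on the number of steps are powers of $N$. This paper removes that factor for linear time-varying systems with $n$ states and inputs and convex polynomial stage costs of degree $p$. A deterministic algorithm solves the whole problem to accuracy $2^{-L}$ in parallel time polynomial in $n$, $p$ and $L$, with $N$ times a polynomial amount of work. Here $2^L$ bounds $N$, the cost coefficients and the norm of an optimal trajectory, and operations are counted in exact real arithmetic. Neither stability nor controllability is assumed.

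For strongly convex quadratic costs with range or ellipsoidal constraints, the algorithm finds, to accuracy $2^{-L}$, the solution of a problem whose bounds are relaxed by at most a factor $1+\varepsilon$. The additional cost is polynomial in $1/\varepsilon$. Linear inequalities can be treated without this relaxation, at a cost polynomial in the sensitivity of the solution to the bounds. The algorithm represents each time block by a few trajectories, in such a way that the approximation errors do not multiply when blocks are merged.

\section{Introduction}
\label{sec:intro}
A Model Predictive Control (MPC) law is evaluated by solving an optimal control problem over $N$ stages. If the cost is quadratic and the dynamics are the only constraints, the optimal cost of a time block is a quadratic function of its end points. Nielsen and Axehill~\cite{NA14} use this to reduce the problem, in parallel, to a shorter one of the same form. Repetition gives a Newton step in $O(\log N)$ parallel time. Related algorithms appear in~\cite{Wright91,NA14b,SG23,SO}, and \cite{IAS} places such a step inside solvers for constrained and nonlinear problems.

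A controller needs the solution of the whole problem, so the number of steps matters as much as their cost. Standard bounds for interior-point methods grow as $\sqrt N$, also with the barrier of~\cite{LS19}. Dong, Lee and Ye~\cite{DLY} obtain nearly linear total work for problems of small treewidth, but keep the square-root number of iterations. They also explain why dynamic programming over a tree of blocks appears to need either time exponential in the block interface or too many recursive calls. For sums of $p$th powers of affine functions, the methods of~\cite{AKPS,JLS22} use about $N^{(p-2)/(3p-2)}$ linear systems, which is $N^{1/5}$ already for quartic costs. Horizon-independent rates are known for gradient and overlapping decomposition methods~\cite{RJM12,NSAZ22}, but they deteriorate polynomially with condition numbers or regularity constants. To the best of my knowledge, no published method for these problem classes has parallel time polylogarithmic in $N$ and in the conditioning, together with work polynomial in the state dimension.

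Such a method is given here. First, it is shown that a time block with a nonquadratic cost can be summarized by $O(n\log N)$ trajectories, where $n$ is the number of states and inputs, with a quality that is independent of the length of the block. Second, these summaries are used to solve any problem with \emph{balanced} convex costs (Definition~\ref{def:bal}) to high accuracy. The parallel time is polynomial in $n$, $\log N$, the balance constant and the logarithms of the conditioning and the inverse accuracy (Theorem~\ref{thm:main}). All convex polynomials are balanced (Theorem~\ref{thm:poly}). Third, hard constraints are treated, at a cost polynomial either in an inverse tolerance on the bounds or in the sensitivity of the solution (Theorems~\ref{thm:near} and~\ref{thm:exact}).

Several ingredients are borrowed. The tree of time blocks is that of~\cite{NA14}. The summaries are barycentric spanners~\cite{AK08}, and the splitting into local corrections resembles the hierarchical basis~\cite{Ys86}. Turning a crude approximation into an accurate one by descent, and using the result to build the next layer of a hierarchy, is an idea from undirected maximum flow~\cite{Sh13,Pe16,LRW25}. The descent is a weak greedy method~\cite{Te15}. The outer loop is a form of iterative refinement~\cite{AKPS}, and approximations at many scales are used in~\cite{JLLS24}. What is new is the decomposition in Theorem~\ref{thm:direction}, valid for arbitrary linear dynamics, and the reduction built on it.

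Throughout, $\|\cdot\|$ is the Euclidean norm, logarithms have base two, and $\Ot$ hides factors polynomial in $\log(Nn)$. For a differentiable convex function $f$, let
\[
D_f(z;v)=f(z+v)-f(z)-\ip{\nabla f(z)}{v}.
\]
This remainder is nonnegative and convex in $v$.

\begin{definition}\label{def:bal}
A differentiable convex function $f$ on a Euclidean space is \emph{$\gamma$-balanced}, $\gamma\ge1$, if
\begin{equation}\label{eq:bal}
D_f(z;sv)\le\gamma s^2D_f(z;v)\qquad\text{for all $z$, $v$ and } |s|\le1/\gamma .
\end{equation}
\end{definition}

\section{Problem Formulation}
\label{sec:prob}
Let $z_t=(x_t,u_t)\in\R^n$, where $n=n_x+n_u$. The basic problem is
\begin{equation}\label{eq:P}
\mathcal P(N):\quad
\begin{aligned}
&\text{minimize} && F(z)=\sum_{t=0}^{N}f_t(z_t)\\
&\text{subject to} && x_0=\bar x,\\
& && x_{t+1}=A_tx_t+B_tu_t+a_t,\quad 0\le t<N.
\end{aligned}
\end{equation}
The input $u_N$ is included only to make all stages alike. A vector $z$ that satisfies the equality constraints is called a \emph{trajectory}, and the optimal value is denoted $F^*$. The matrices $A_t$ and $B_t$ are arbitrary. Inequalities are added in Section~\ref{sec:constraints}.

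\begin{assumption}\label{as:1}
Each $f_t$ is twice continuously differentiable and $\gamma$-balanced, and $\nabla^2f_t\succeq\mu I$. The numbers $\gamma$ and $\mu>0$ are known.
\end{assumption}
\begin{assumption}\label{as:2}
A trajectory $z^0$ and a positive number $\Delta\ge F(z^0)-F^*$ are known. Within distance $4\sqrt{\Delta/\mu}$ of $z_t^0$, it holds that $\nabla^2f_t\preceq\Lambda I$.
\end{assumption}

Only $\log(\Lambda/\mu)$ will enter the complexity. Strong convexity can therefore be supplied by a very small regularization, as in Theorem~\ref{thm:poly}.

It is immediate from~\eqref{eq:bal} that convex quadratics are $1$-balanced, however ill-conditioned. It is also immediate that $\gamma$-balance is preserved by sums, positive multiples and affine substitutions.

\begin{lemma}\label{lem:poly}
A convex polynomial of degree at most $p\ge2$, in any number of variables, is $32p^2$-balanced.
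\end{lemma}
\begin{proof}
See Appendix~\ref{app:poly}.
\end{proof}

Complexity is measured on a shared-memory parallel machine with exact real arithmetic, square roots and comparisons. \emph{Time} means parallel time, and \emph{work} is the total number of operations. Up to and including Theorem~\ref{thm:main}, an evaluation of $f_t$ or $\nabla f_t$ counts as one operation.

It is convenient to normalize~\eqref{eq:P}. A stage with $A=0$, $B=0$ and $a=\bar x$ is placed first, which turns the initial condition into a dynamics equation. Further stages, joined by zero dynamics, are placed last. Each added stage has cost $\frac\mu2\|z_t\|^2$ and starts at $z^0_t=0$. Hence, in describing and analyzing the algorithm, it is assumed that the initial state is free and that the stages are $0,\dots,N-1$, with $N\ge2$ a power of two. Let $S=1+\log N$.

\section{Problem decomposition}
\label{sec:decomp}
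Fix a trajectory $z$, and define
\begin{equation}\label{eq:psi}
\psi_t(v)=f_t(z_t+v)+f_t(z_t-v)-2f_t(z_t)=D_{f_t}(z_t;v)+D_{f_t}(z_t;-v).
\end{equation}
This function is even, convex and $\gamma$-balanced. It satisfies $\psi_t(0)=0$ and $\psi_t(v)\ge\mu\|v\|^2$.

Repeated halving of the horizon gives a binary tree of intervals, whose leaves are the single stages. For an interval $I$ in the tree, let $\T_I$ be the space of sequences $v=(v_t)_{t\in I}$ that satisfy the dynamics between consecutive stages of $I$ with $a_t=0$. Its elements are called \emph{variations}. The \emph{boundary value} $\partial v\in\R^{2n}$ consists of the first and the last $v_t$. Two facts follow directly.
\begin{itemize}
\item[(F1)] If $v\in\T_I$ and $\partial v=0$, then $v$, extended by zeros, is a variation on every interval that contains $I$.
\item[(F2)] Whether variations on two adjacent intervals together form a variation depends only on their boundary values.
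\end{itemize}
Sequences are always extended by zeros when needed. The \emph{energy} of a sequence on $I$, and the set of variations within a \emph{budget} $e>0$, are
\[
\Psi_I(v)=\sum_{t\in I}\psi_t(v_t),\qquad \B_I(e)=\{v\in\T_I:\Psi_I(v)\le e\}.
\]
The set $\B_I(e)$ is convex and symmetric about zero. Since $\Psi_I$ is even and convex and vanishes at zero, a third fact holds.
\begin{itemize}
\item[(F3)] If each column of $W$ has energy at most $e$ and $\|\lambda\|_1\le1$, then $\Psi_I(W\lambda)\le e$.
\end{itemize}

\subsection{Representation of the subproblems}
For a quadratic cost, the solution of a subproblem is an affine function of its boundary value. The next definition gives a substitute for that function.

\begin{definition}\label{def:frame}
Let $\rho=9\sqrt n$. An \emph{$e$-frame} for $I$ is a matrix $Z$ with at most $2n$ columns, all in $\B_I(e)$, such that every $v\in\B_I(e)$ satisfies $\partial v=\partial(Z\lambda)$ for some $\lambda$ with $\|\lambda\|\le\rho$.
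\end{definition}

The constant $\rho$ is the same for every interval. It is not known in advance how the energy of a good step is spread over the horizon, so frames are kept for several budgets. Given a total budget $e_0$, let
\[
\E_I=\{2^{-s}e_0:\ s=0,1,\dots,\log(N/|I|)\}.
\]
An interval $J$ with $|J|\ge2$ is called \emph{ready} if an $e$-frame is available for every $I$ strictly below $J$ in the tree and every $e\in\E_I$.

\subsection{Computation of a search direction}
\label{sec:direction}
Let $J$ be ready, let $e\in\E_J$, and let a vector $g$ be given. The aim is to maximize $\ip gv$ approximately over $\B_J(e)$.

For a non-leaf interval $I\subseteq J$ and $a\in\E_I$, form a matrix $W_{I,a}$ as follows. It contains the columns of all frames of the two children of $I$ whose budgets are at most $a$. If $I\ne J$, it also contains the columns of the $a$-frame of $I$. There are at most $K=6nS$ columns, each with energy at most $a$.

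Call $\lambda$ \emph{admissible} if $W_{I,a}\lambda\in\T_I$ and, in the case $I\ne J$, also $\partial(W_{I,a}\lambda)=0$. The admissible vectors form a subspace. Define the gain
\begin{equation}\label{eq:gain}
G_{I,a}=\max\{\ip g{W_{I,a}\lambda}:\ \lambda\text{ admissible},\ \|\lambda\|\le K^{-1/2}\}\ge0,
\end{equation}
and let $w_{I,a}=W_{I,a}\lambda$ for a maximizer $\lambda$. It is found by projecting $W_{I,a}^Tg$ onto the admissible subspace and rescaling. By (F3), the energy of $w_{I,a}$ is at most $a$.

For each pair of integers $0\le s\le d<\log|J|$, one \emph{candidate} is formed. Put $a=2^{-s}e$. Among the $2^d$ intervals at depth $d$ below $J$, select the $2^s$ with the largest gains $G_{I,a}$, and add their vectors $w_{I,a}$. The \emph{search direction} $\beta$ is the candidate with the largest inner product with $g$.

\begin{theorem}\label{thm:direction}
Let $J$ be ready and $e\in\E_J$. The search direction satisfies $\beta\in\B_J(e)$ and
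\begin{equation}\label{eq:kappa}
\ip g\beta\ge\frac1\kappa\max_{v\in\B_J(e)}\ip gv,\qquad\kappa=80\,nS^{5/2}.
\end{equation}
Once the projections in~\eqref{eq:gain} have been formed, $\beta$ is computed in time $\Ot(1)$ and work $\Ot(n^2|J|)$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:direction}.
\end{proof}

\begin{remark}
The proof writes any variation as a telescoping sum with one term for each interval. The losses at different depths therefore add instead of multiplying. Each term is a difference of variations, which is why the even function~\eqref{eq:psi} is used.
\end{remark}

\subsection{Improvement to a constant factor}
Algorithm~\ref{alg:test} uses the search direction repeatedly and replaces the factor $\kappa$ by $3$. It uses the constants
\[
\theta=\frac1{96\gamma^2\kappa},\qquad T=\lceil384\gamma^2\kappa^2\rceil .
\]

\begin{algorithm}[ht]
\caption{Test of a linear function $\ip\ell\cdot$ on $\B_J(e)$}\label{alg:test}
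\begin{algorithmic}[1]
\STATE $w:=0$
\FOR{$k=0,\dots,T$}
\STATE $c:=\max\{1,\Psi_J(w)/e\}$
\STATE \textbf{if} $\ip\ell w\ge2c$ \textbf{then return} $w/c$
\STATE Compute the search direction $\beta$ for $g=\frac e2\ell-\nabla\Psi_J(w)$
\STATE $w:=w+\theta\beta$
\ENDFOR
\STATE \textbf{return} ``none''
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:test}
Let $J$ be ready and $e\in\E_J$. If Algorithm~\ref{alg:test} returns a vector $v$, then $v\in\B_J(e)$ and $\ip\ell v\ge2$. If it returns ``none'', then $|\ip\ell v|<6$ for all $v\in\B_J(e)$. It takes time $\Ot(\gamma^2n^2)$ and work $\Ot(\gamma^2n^4|J|)$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:test}.
\end{proof}

\section{Problem reduction in parallel}
\label{sec:reduction}
The frames are built from the leaves upwards. At a leaf, a standard rounding procedure for symmetric convex sets suffices; compare~\cite{Ne08}.

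\begin{lemma}\label{lem:leaf}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold, let $F(z)\le F(z^0)$ and let $0<e\le\Delta$. An $e$-frame for a single stage can be computed in time $\Ot(n^2\log(2\Lambda/\mu))$ and work $O(n^4\log(2\Lambda/\mu))$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:leaf}.
\end{proof}

Above the leaves, the frames of two children can be joined by solving a small least-squares problem. This is the counterpart of the reduction in~\cite{NA14}. It increases the bound on $\|\lambda\|$ in Definition~\ref{def:frame} by a factor $\sqrt{8n}$, which would accumulate to $(8n)^{(\log N)/2}$ at the root.

The loss is therefore repaired at once. Let $\ell_j$ give the $j$th coordinate of a boundary value with respect to the current columns. If Algorithm~\ref{alg:test} finds a vector for some $\ell_j$, that vector replaces column $j$. The test uses the frames of all intervals below $J$ together with the true energy $\Psi_J$, so it recovers information that the two children's frames do not contain.

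\begin{theorem}\label{thm:reduce}
If $J$ is ready and $e\in\E_J$, then an $e$-frame for $J$ can be computed in time $\Ot(\gamma^2n^3)$ and work $\Ot(\gamma^2n^6|J|)$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:reduce}.
\end{proof}

\section{Parallel computation of the optimal trajectory}
\label{sec:algo}

\subsection{Algorithms for balanced and polynomial costs}
Algorithm~\ref{alg:reduce} makes the root of the tree ready. Algorithm~\ref{alg:main} then applies the test at the root to the negative gradient of $F$. The outcome is either a descent step or a certificate that the bound $\delta$ on the optimality gap can be halved.

\begin{algorithm}[ht]
\caption{Parallel construction of the frames}\label{alg:reduce}
\begin{algorithmic}[1]
\FOR{$k=0,\dots,\log N-1$}
\STATE \textbf{parfor} all intervals $I$ with $|I|=2^k$ and all $e\in\E_I$ \textbf{do}
\STATE \quad Compute an $e$-frame by Lemma~\ref{lem:leaf} ($k=0$) or Theorem~\ref{thm:reduce} ($k>0$)
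\STATE \textbf{end parfor}
\STATE Form the projections in~\eqref{eq:gain} whose frames are now available
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Parallel solution of $\mathcal P(N)$ to accuracy $\eta$}\label{alg:main}
\begin{algorithmic}[1]
\STATE $z:=z^0$, $\delta:=\Delta$
\WHILE{$\delta>\eta$}
\STATE Define $\psi_t$ by~\eqref{eq:psi}, set $e_0:=\delta/(144\gamma)$ and run Algorithm~\ref{alg:reduce}
\STATE Run Algorithm~\ref{alg:test} at the root with $e=e_0$ and $\ell=-\nabla F(z)/e_0$
\STATE \textbf{if} a vector $v$ is returned \textbf{then} $z:=z+v$ \textbf{else} $\delta:=\delta/2$
\ENDWHILE
\STATE \textbf{return} $z$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold, and let $0<\eta\le\Delta$. Algorithm~\ref{alg:main} returns a trajectory $z$ with $F(z)\le F^*+\eta$ after $O(\gamma\log(2\Delta/\eta))$ iterations. Each iteration takes
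\[
\text{time }\ \Ot\Big(\gamma^2n^3+n^2\log\frac{2\Lambda}\mu\Big)
\quad\text{and work }\ N\cdot\Ot\Big(\gamma^2n^6+n^4\log\frac{2\Lambda}\mu\Big).
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

For polynomials, both assumptions can be replaced by bounds on the data. The \emph{size} of a polynomial is the sum of the absolute values of its coefficients. From now on, $L$ is a known integer with $N+1\le2^L$ and $n\le 2^L$.

\begin{theorem}\label{thm:poly}
Let each $f_t$ be a convex polynomial of degree at most $p$ and size at most $2^L$, whose value and gradient can be evaluated in $\mathrm{poly}(n,p,L)$ operations. Suppose that~\eqref{eq:P} has an optimal trajectory of norm at most $2^L$. Then a trajectory $z$ with $F(z)\le F^*+2^{-L}$ can be computed in time $\mathrm{poly}(n,p,L)$ and work $N\cdot\mathrm{poly}(n,p,L)$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:polythm}.
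\end{proof}

The result is not confined to control problems. A \emph{path decomposition} of a sum $\sum_{t=0}^Nh_t(y)$ is a sequence of sets $V_0,\dots,V_N$ of variables such that $h_t$ depends only on $V_t$ and each variable occurs in consecutive sets. Some terms $h_t$ may be zero.

\begin{corollary}\label{cor:width}
Let the terms $h_t$ satisfy the conditions on $f_t$ in Theorem~\ref{thm:poly}. Suppose that a path decomposition with $|V_t|\le\omega$ is given and that the sum has a minimizer of norm at most $2^L$. Then it can be minimized to accuracy $2^{-L}$ in time $\mathrm{poly}(\omega,p,L)$ and work $N\cdot\mathrm{poly}(\omega,p,L)$.
\end{corollary}
\begin{proof}
Let $x_t$ hold the variables in $V_{t-1}\cap V_t$ and let $u_t$ hold the rest of $V_t$, both padded to length $\omega$. Then $x_0=0$, and $x_{t+1}$ is a selection of entries of $(x_t,u_t)$. This is an instance of~\eqref{eq:P} with $n=2\omega$ and an optimal trajectory of norm at most $2^L\sqrt{N+1}$. Apply Theorem~\ref{thm:poly} with $L$ replaced by $O(L+\log\omega)$.
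\end{proof}

A graph with $m$ vertices and treewidth $\tau$ has pathwidth $O(\tau\log m)$~\cite{Bo98}. Given the decomposition, Corollary~\ref{cor:width} therefore covers high-accuracy $\ell_p$ regression of small treewidth for even $p$.

\subsection{Problems with inequality constraints}
\label{sec:constraints}
In this subsection each $f_t$ is a quadratic function of size at most $2^L$ with Hessian at least $2^{-L}I$. There are $m\le2^L$ inequalities. Each involves a single stage, and there are at most $n_c$ per stage.

Consider first the constraints
\begin{equation}\label{eq:q}
q_i(z)\le1,\qquad i=1,\dots,m,
\end{equation}
where $q_i$ is a nonnegative convex quadratic function of size at most $2^L$. These include ellipsoids. They also include ranges $l\le c^Tz_t\le h$ on inputs, states or combinations of them, through
\begin{equation}\label{eq:range}
q(z)=\Big(\frac{2c^Tz_t-l-h}{h-l}\Big)^2 .
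\end{equation}

\begin{theorem}\label{thm:near}
Suppose that some trajectory of norm at most $2^L$ satisfies~\eqref{eq:q}, and let $0<\varepsilon\le1$. Then numbers $b_i\in[1,1+\varepsilon]$ and a trajectory $\hat z$ can be computed such that
\[
q_i(\hat z)\le b_i\quad\text{for all }i,\qquad\|\hat z-z^b\|\le2^{-L},
\]
where $z^b$ is the exact solution of~\eqref{eq:P} under the constraints $q_i(z)\le b_i$. The time is $\mathrm{poly}(n,n_c,L,1/\varepsilon)$ and the work is $N\cdot\mathrm{poly}(n,n_c,L,1/\varepsilon)$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:near}.
\end{proof}

\begin{remark}
The tolerance holds for each constraint separately, and the dynamics hold exactly. In particular, the first input is, to accuracy $2^{-L}$, the one that an exact controller would apply for the slightly moved bounds. If a trajectory of norm at most $2^L$ satisfies $(1+\varepsilon)q_i\le1$, the theorem can be applied to these tightened constraints. The output then satisfies~\eqref{eq:q} exactly.
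\end{remark}

Consider next general linear constraints $Cz\le d$, scaled so that each row of $C$ has $1$-norm at most one. Let $z(d)$ denote the optimal trajectory.

\begin{theorem}\label{thm:exact}
Suppose that the problem is feasible, that $\|z(d)\|\le2^L$, and that a number $\chi\ge1$ is known with
\begin{equation}\label{eq:chi}
\|z(d')-z(d)\|_\infty\le\chi\|d'-d\|_\infty\qquad\text{for all }d'\ge d .
\end{equation}
Then a trajectory $\hat z$ with $\|\hat z-z(d)\|_\infty\le2^{-L}$ can be computed in time $\mathrm{poly}(n,n_c,L,\chi)$ and work $N\cdot\mathrm{poly}(n,n_c,L,\chi)$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:exact}.
\end{proof}

\section{Conclusions}
Parallel reduction of the horizon has been extended from one Newton step to the complete solution of MPC problems with linear dynamics and convex polynomial costs. When the cost coefficients, the solution norm and the inverse accuracy are polynomially bounded in $N$, the time is polynomial in $\log N$, the stage dimension and the degree, and the work is nearly linear in $N$.

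The results have three limitations. For hard constraints, the cost is polynomial in $1/\varepsilon$ or in $\chi$, and $\chi$ can grow with $N$. No polylogarithmic bound is claimed for arbitrary hard constraints at arbitrary accuracy. Rounding errors have not been analyzed. Finally, the exponents and constants are large and no numerical experiments have been made, so the theorems are statements about complexity and not about practical speed.

\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:poly}}\label{app:poly}
Markov's inequality~\cite{BE95} states that a polynomial $P$ of degree at most $p$ satisfies $\max|P'|\le(2p^2/h)\max|P|$ on any interval of length $h$.

Fix $z$ and $v$. Let $P(s)=\frac{d^2}{ds^2}f(z+sv)\ge0$ and $M=\max_{[0,1/2]}P$. Repeated use of Markov's inequality gives $|P^{(k)}|\le(4p^2)^kM$ on $[0,1/2]$. The case $k=1$ shows that $P\ge M/2$ on a subinterval of $[0,1/2]$ of length $1/(8p^2)$. Hence
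\[
D_f(z;v)=\int_0^1(1-s)P(s)\,ds\ge\frac M{32p^2}.
\]
For $|s|\le1/(32p^2)$, Taylor expansion at zero gives $P(s)\le M\exp(4p^2|s|)\le2M$. For such $s$ it follows that $D_f(z;sv)\le Ms^2\le32p^2s^2D_f(z;v)$. \qed

\subsection{Proof of Theorem~\ref{thm:direction}}\label{app:direction}
Each candidate lies in $\T_J$, by admissibility and (F1). It is a sum of $2^s$ vectors with disjoint supports, each of energy at most $2^{-s}e$. It therefore lies in $\B_J(e)$.

Fix $v\in\B_J(e)$. For an interval $I$ at depth $d$ below $J$, let $a_I$ be the smallest of the numbers $e,e/2,\dots,2^{-d}e$ that is at least $\Psi_I(v)$. Then $a_I\in\E_I$ and $a_J=e$. Moreover, $a_{I'}\le a_I$ whenever $I'$ is a child of $I$.

\emph{Counting.} At most $2^{s+1}$ intervals at depth $d$ have $a_I=2^{-s}e$. For $s=d$ this holds because there are only $2^d$ intervals. For $s<d$, each such interval has $\Psi_I(v)>2^{-s-1}e$, while the energies at one depth sum to at most $e$.

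\emph{Telescoping.} For $I\ne J$, let $Z_I$ be the $a_I$-frame of $I$. The restriction $v|_I$ lies in $\B_I(a_I)$, so there is a vector
\[
E_I=Z_I\lambda_I\quad\text{with}\quad\partial E_I=\partial(v|_I),\quad\|\lambda_I\|\le\rho .
\]
At a leaf the boundary value determines the variation, so there $E_I=v|_I$. Put $E_J=0$. For each non-leaf $I\subseteq J$ with children $I'$ and $I''$, define
\[
b_I=E_{I'}+E_{I''}-E_I .
\]
In the sum over all such $I$, every $E_I$ cancels except those at the leaves. Thus
\begin{equation}\label{eq:telescope}
v=\sum_Ib_I .
\end{equation}

The vector $E_{I'}+E_{I''}$ agrees with $v$ at the end stages of both children. By (F2) it belongs to $\T_I$, and its boundary value is $\partial(v|_I)$. Hence $b_I\in\T_I$, and $\partial b_I=0$ if $I\ne J$. The frames used in $b_I$ all occur in $W_{I,a_I}$. Therefore $b_I=W_{I,a_I}\lambda$ for an admissible $\lambda$ with $\|\lambda\|\le\sqrt3\rho$, and~\eqref{eq:gain} gives
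\begin{equation}\label{eq:bgain}
\ip g{b_I}\le\sqrt{3K}\,\rho\,G_{I,a_I}.
\end{equation}

\emph{Summation.} Group the terms of~\eqref{eq:telescope} by the depth $d$ of $I$ and the integer $s$ with $a_I=2^{-s}e$. There are at most $S^2$ groups. A group has at most $2^{s+1}$ members, and the candidate for $(d,s)$ collects the $2^s$ largest gains at that depth and budget. The gains in one group thus sum to at most $2\ip g\beta$. By~\eqref{eq:telescope} and~\eqref{eq:bgain},
\[
\ip gv\le2S^2\sqrt{3K}\,\rho\,\ip g\beta=18\sqrt{18}\,nS^{5/2}\ip g\beta\le\kappa\ip g\beta .
\]

\emph{Complexity.} The inner products of $g$ with all frame columns take work $O(n^2S^2|J|)$. There are $O(S|J|)$ projections to apply, each of order at most $K$. The gains are then sorted and the best candidate is assembled. Each of these steps takes time $\Ot(1)$, and their total work is $\Ot(n^2|J|)$.

By (F2), admissibility consists of $O(n)$ linear equations in stored boundary values. Each projection is therefore formed, once for all $g$, in time $\Ot(n)$ and work $\Ot(n^3)$. \qed

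\subsection{Proof of Theorem~\ref{thm:test}}\label{app:test}
Write $\Psi=\Psi_J$ and $D=D_\Psi$. The function $\Psi$ is $\gamma$-balanced. It is first shown that
\begin{equation}\label{eq:smooth}
D(w;\theta\beta)\le24\gamma^2\theta^2e\qquad\text{for all }w,\beta\in\B_J(e).
\end{equation}
Let $y$ be either $\beta-w$ or $-w$. Then $0\le\Psi\le e$ on the segment from $w$ to $w+y$, and in particular $\ip{\nabla\Psi(w)}y\le e-D(w;y)$. With $s=1/(2\gamma)$, inequality~\eqref{eq:bal} gives
\[
-e\le\Psi(w+sy)-\Psi(w)\le s\big(e-D(w;y)\big)+\gamma s^2D(w;y)=se-\tfrac s2D(w;y).
\]
Hence $D(w;y)\le(2+4\gamma)e\le6\gamma e$. Since $2\theta\le1/\gamma$, a second use of~\eqref{eq:bal} gives $D(w;\pm2\theta y)\le24\gamma^2\theta^2e$. The vector $\theta\beta$ is the mean of $2\theta(\beta-w)$ and $2\theta w$, so~\eqref{eq:smooth} follows from the convexity of $D(w;\cdot)$.

A returned vector $w/c$ lies in $\T_J$ and satisfies $\ip\ell{w/c}\ge2$. As $c\ge1$, it also satisfies $\Psi(w/c)\le\Psi(w)/c\le e$.

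Now suppose that the algorithm returns ``none'' although some $v\in\B_J(e)$ has $|\ip\ell v|\ge6$. By symmetry, assume $\ip\ell v\ge6$. Consider the concave function
\[
\Phi(w)=\tfrac e2\ip\ell w-\Psi(w),
\]
for which $\Phi(0)=0$ and $\Phi(v)\ge2e$.

Take an iterate $w$ with $\Phi(w)\ge0$, that is, with $\ip\ell w\ge2\Psi(w)/e$. Since the algorithm did not return at $w$, it must be that $\Psi(w)<e$ and $\ip\ell w<2$. In particular, $\Phi(w)<e$. With $g=\nabla\Phi(w)$, concavity gives
\[
\ip g{v-w}\ge\Phi(v)-\Phi(w)>e .
\]
As $(v-w)/2\in\B_J(e)$, Theorem~\ref{thm:direction} gives $\ip g\beta\ge e/(2\kappa)$. By~\eqref{eq:smooth},
\[
\Phi(w+\theta\beta)-\Phi(w)=\theta\ip g\beta-D(w;\theta\beta)
\ge\frac{\theta e}{2\kappa}-24\gamma^2\theta^2e=\frac e{384\gamma^2\kappa^2}.
\]
By induction, all iterates have $\Phi\ge0$, and the one examined at $k=T$ has $\Phi\ge e$. This contradicts $\Phi(w)<e$.

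The complexity follows from $T=\Ot(\gamma^2n^2)$ and Theorem~\ref{thm:direction}. \qed

\subsection{Proof of Lemma~\ref{lem:leaf}}\label{app:leaf}
Let $\B=\{v\in\R^n:\psi_t(v)\le e\}$. By strong convexity, both $z$ and $z^0$ lie within $\sqrt{2\Delta/\mu}$ of the optimal trajectory. Since $2\sqrt2+1<4$, Assumption~\ref{as:2} gives $\psi_t(v)\le\Lambda\|v\|^2$ for $\|v\|\le\sqrt{\Delta/\mu}$. Thus $\B$ contains the ball of radius $\sqrt{e/\Lambda}$.

Maintain a positive definite matrix $M$ such that $v^TMv\le1$ on $\B$, starting with $M=(\mu/e)I$. Every such matrix satisfies $M\preceq(\Lambda/e)I$. In each round, use a Cholesky factorization to find a square matrix $Z$ with $Z^TMZ=I/(4n)$.

If all columns of $Z$ lie in $\B$, stop. Every $v=Z\lambda\in\B$ then has $\|\lambda\|\le2\sqrt n\le\rho$, so $Z$ is a frame.

Otherwise some column $w$ has $\psi_t(w)>e$. Put $a=\nabla\psi_t(w)/\ip{\nabla\psi_t(w)}w$, where the denominator is at least $\psi_t(w)>0$. Convexity and symmetry give $|\ip av|\le1$ on $\B$. Since $\ip aw=1$ and $w^TMw=1/(4n)$, the Cauchy--Schwarz inequality gives $a^TM^{-1}a\ge4n$. With $h=1/(2n)$, replace $M$ by $(1-h)M+haa^T$. This preserves the invariant and multiplies $\det M$ by
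\[
(1-h)^{n-1}\big(1-h+h\,a^TM^{-1}a\big)\ge\tfrac12\cdot\tfrac52=\tfrac54 .
\]
There are consequently $O(n\log(2\Lambda/\mu))$ rounds, each with time $\Ot(n)$ and work $O(n^3)$. \qed

\subsection{Proof of Theorem~\ref{thm:reduce}}\label{app:reduce}
\emph{Joining.} Let $Y$ consist of the at most $4n$ columns of the $e$-frames of the two children of $J$. Define
\[
\mathcal G=\{\lambda:Y\lambda\in\T_J\},\qquad\mathcal G_0=\{\lambda\in\mathcal G:\partial(Y\lambda)=0\}.
\]
Let the columns of $Q$ be an orthonormal basis of the orthogonal complement of $\mathcal G_0$ in $\mathcal G$, and set $Z=YQ/(2\sqrt n)$. By (F3), the columns of $Z$ lie in $\B_J(e)$. Their boundary values are linearly independent, so their number $k$ is at most $2n$.

Let $v\in\B_J(e)$. Its restrictions to the children have energy at most $e$. By Definition~\ref{def:frame} and (F2), there is $\lambda\in\mathcal G$ with $\partial(Y\lambda)=\partial v$ and $\|\lambda\|\le\sqrt2\rho$. Removing the component of $\lambda$ in $\mathcal G_0$ gives
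\[
\partial v=\partial(Z\xi),\qquad\|\xi\|\le2\sqrt{2n}\,\rho\le26n .
\]
Since $\B_J(e)$ spans $\T_J$, the boundary values of the columns of $Z$ form a basis of $\partial\T_J$. Measure determinants in this initial basis. By Hadamard's inequality, the boundary values of any $k$ elements of $\B_J(e)$ have a determinant of absolute value at most $(26n)^k$.

\emph{Repairing.} Choose $\ell_j$ so that, for $v\in\T_J$, the number $\ip{\ell_j}v$ is the $j$th coordinate of $\partial v$ in the basis given by the current columns of $Z$. Run Algorithm~\ref{alg:test} for $\ell_1,\dots,\ell_k$ in parallel. If a vector $v$ is returned for some $j$, choose one such $j$, replace column $j$ by $v$, and repeat.

A replacement keeps all columns in $\B_J(e)$ and multiplies the determinant by $\ip{\ell_j}v\ge2$. There are thus at most $2n\log(26n)$ replacements. In the last round every test returns ``none''. By Theorem~\ref{thm:test}, all coordinates of $\partial v$ are then less than $6$ in absolute value, for every $v\in\B_J(e)$. Their Euclidean norm is at most $6\sqrt{2n}\le\rho$, so $Z$ is an $e$-frame.

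There are $\Ot(n)$ rounds. Each consists of one matrix inversion of order at most $2n$ and at most $2n$ simultaneous tests. This gives the stated bounds. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
Let $\Psi$ be the energy at the root, and put $g=\nabla F(z)$. It is shown by induction that $z$ is a trajectory, that $F(z)\le F(z^0)$, and that $F(z)-F^*\le\delta$. Under these conditions, Lemma~\ref{lem:leaf} and Theorem~\ref{thm:reduce} show that Algorithm~\ref{alg:reduce} makes the root ready.

If the test returns $v$, then $z+v$ is a trajectory, and
\begin{equation}\label{eq:descent}
F(z+v)=F(z)+\ip gv+D_F(z;v)\le F(z)-2e_0+\Psi(v)\le F(z)-e_0 .
\end{equation}

It remains to show that the test cannot return ``none'' when $F(z)-F^*>\delta/2$. Let $z^*$ be optimal, put $y=z^*-z$, and define
\[
\alpha=-\ip gy=F(z)-F^*+D_F(z;y)>\delta/2,\qquad s=\frac{6e_0}\alpha<\frac1{12\gamma}.
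\]
The vector $sy$ is a variation with $\ip\ell{sy}=6$. Since $F$ is $\gamma$-balanced and $D_F(z;y)\le\alpha$,
\[
\Psi(sy)=D_F(z;sy)+D_F(z;-sy)\le2\gamma s^2\alpha=12\gamma s\,e_0\le e_0 .
\]
By Theorem~\ref{thm:test}, the test returns a vector. This completes the induction.

By~\eqref{eq:descent}, at most $144\gamma$ steps are taken for each value of $\delta$. The value is halved $\lceil\log(\Delta/\eta)\rceil$ times. Each iteration processes $\log N$ depths of the tree with at most $S$ budgets per interval, and the interval lengths at one depth sum to $N$. The bounds now follow from Lemma~\ref{lem:leaf} and Theorems~\ref{thm:test} and~\ref{thm:reduce}. \qed

\subsection{Proof of Theorem~\ref{thm:poly}}\label{app:polythm}
Assume $p\ge2$. Let $z^*$ be an optimal trajectory with $\|z^*\|\le2^L$, and let $z^0$ be the trajectory of least norm, so that $\|z^0\|\le2^L$. Computing $z^0$ is one Newton step in the sense of~\cite{NA14}. Equivalently, it requires the solution of a block tridiagonal positive definite system. Block cyclic reduction does this in $O(\log N)$ rounds with $O(N)$ matrix operations of order at most $n$.

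Add $\frac\mu2\|z_t\|^2$ with $\mu=2^{-3L}$ to every stage cost, and call the new objective $F_\mu$. By Lemma~\ref{lem:poly}, Assumption~\ref{as:1} holds with $\gamma=32p^2$. On a ball of radius $R\ge1$ about the origin,
\[
|f_t|\le2^LR^p,\qquad\|\nabla^2f_t\|\le np^22^LR^p .
\]
Since $F_\mu\ge F^*$ on trajectories, Assumption~\ref{as:2} holds with $\Delta=2^{(p+2)L+1}+1$ and $\log\Lambda=O(p^2L)$. Theorem~\ref{thm:main} with $\eta=2^{-L-1}$ gives, within the stated bounds, a trajectory with
\[
F(z)\le F_\mu(z)\le F_\mu(z^*)+\eta\le F^*+2^{-L}.
\]
\qed

\subsection{Proof of Theorem~\ref{thm:near}}\label{app:near}
Let $\tilde z$ be a trajectory that satisfies~\eqref{eq:q} and has norm at most $2^L$. The bounds on the sizes and Hessians give $F(\tilde z)\le2^{O(L)}$, and $F\ge-2^{O(L)}$ everywhere. Put $\eta=2^{-3L-1}$. For a positive integer $r$, define
\[
F_r(z)=F(z)+\frac\eta{2m}\sum_{i=1}^mq_i(z)^r .
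\]
Since each $q_i$ is convex and nonnegative, the stage costs of $F_r$ are convex polynomials. They have degree at most $2r$ and size $2^{O(rL)}$, and they are evaluated in $\mathrm{poly}(n,n_c,r)$ operations. The trajectory that minimizes $F_r$ satisfies $F\le F(\tilde z)+\eta/2$, so its norm is $2^{O(L)}$ by strong convexity. Theorem~\ref{thm:poly}, with $L$ replaced by $O(rL)$, therefore gives a trajectory $\hat z$ with
\begin{equation}\label{eq:nearopt}
F_r(\hat z)\le F_r(z)+\eta/2\qquad\text{for all trajectories }z .
\end{equation}

Taking $z=\tilde z$ in~\eqref{eq:nearopt} shows that
\[
q_i(\hat z)^r\le\frac{2m}\eta\big(F(\tilde z)-F(\hat z)+\eta\big)\le2^{cL},
\]
where $c$ is an absolute constant that does not depend on $r$. Choose $r=\lceil cL/\varepsilon\rceil$. Then $q_i(\hat z)\le2^\varepsilon\le1+\varepsilon$. Set $b_i=\max\{1,q_i(\hat z)\}$.

The solution $z^b$ satisfies $q_i(z^b)^r\le b_i^r\le q_i(\hat z)^r+1$. Taking $z=z^b$ in~\eqref{eq:nearopt} thus gives $F(\hat z)\le F(z^b)+\eta$. The trajectory $\hat z$ is feasible for the bounds $b_i$, and $z^b$ minimizes $F$ over that convex feasible set. Strong convexity yields
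\[
2^{-L-1}\|\hat z-z^b\|^2\le F(\hat z)-F(z^b)\le\eta ,
\]
that is, $\|\hat z-z^b\|\le2^{-L}$. \qed

\subsection{Proof of Theorem~\ref{thm:exact}}\label{app:exact}
Maintain a vector $\hat z$ with $\|\hat z-z(d)\|_\infty\le R$, starting from $\hat z=0$ and $R=2^L$. It suffices to show how to halve $R$ while $R>2^{-L}$, since this is needed only $2L$ times.

Put $y=C\hat z$, and replace inequality $i$ by the range
\[
y_i-2R\le(Cz)_i\le h_i,\qquad h_i=\min\{d_i,\,y_i+2R\}.
\]
Since $|(Cz(d))_i-y_i|\le R$, the trajectory $z(d)$ satisfies all these ranges, and their lengths lie between $R$ and $4R$. In the form~\eqref{eq:range} they have size $2^{O(L)}$.

Apply Theorem~\ref{thm:near} with $\varepsilon=1/(4\chi)$ and with $L$ replaced by a sufficiently large constant multiple of $L$. The result is a trajectory within $R/4$ of the solution $z'$ of a problem with widened ranges. Since $\sqrt{1+\varepsilon}\le1+\varepsilon/2$, each end point has moved outwards by at most $\varepsilon R$.

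Let $h_i'$ be the new upper end points, and put $d_i'=\max\{d_i,h_i'\}$. Then $0\le d_i'-d_i\le\varepsilon R$, and~\eqref{eq:chi} gives
\[
\|z(d')-z(d)\|_\infty\le R/4,\qquad|(Cz(d'))_i-y_i|\le5R/4 .
\]
It follows that $z(d')$ satisfies the widened ranges. For the lower end points, and for the upper ones with $h_i=y_i+2R$, this is a consequence of the second inequality. For the remaining upper end points, $h_i=d_i$ and hence $h_i'=d_i'$.

Conversely, every trajectory within the widened ranges satisfies $Cz\le d'$. Thus $z(d')$ is optimal for the widened problem, and $z'=z(d')$ by uniqueness. The computed trajectory is therefore within $R/4+R/4=R/2$ of $z(d)$ in the maximum norm. \qed

\end{document}
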